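# Side Information That Makes Semidefinite Programming Optimal for Community Detection on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esmaeili, Saad and Nosratinia showed that semidefinite programming (SDP) with side information has the same exact recovery threshold as maximum likelihood in the censored block model on an Erdős–Rényi graph. This paper determines when their conclusion holds on *every* graph. Suppose edges are flipped with probability $\xi$, node labels are flipped with probability $\alpha$, and the SDP gives weight $\lambda$ to the noisy labels. We prove that the SDP is optimal on all graphs if and only if $\alpha\le\xi$ and $2(1-2\alpha)\lambda\ge\log^2\frac{1-\xi}{\xi}$. In this region the threshold depends only on the degrees, and no expansion is needed. For every $\alpha>\xi$ we construct graphs on which maximum likelihood succeeds while the SDP fails for all weights. As $\alpha\to\frac12$, the connectivity that the SDP needs in the worst case exceeds that of maximum likelihood by a factor of exact order $1/(1-2\alpha)$. The achievability result extends to partially revealed labels and to finite-alphabet features.

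## I. Introduction

Recovering binary labels from noisy pairwise comparisons is a basic task in community detection, synchronization and structured prediction. In the censored block model [2], the comparisons are made along the edges of a measurement graph. Exact recovery asks that all labels be correct with high probability.

Without side information, SDP attains the exact recovery threshold when the measurement graph is Erdős–Rényi [3], [4] or random regular [5]. For deterministic graphs, maximum likelihood has been analyzed through cuts [2], [6], while the SDP guarantees require a spectral gap [2] or a large Cheeger constant [7] and do not give the sharp constant.

Observations attached to individual nodes are called side information. Their effect on exact recovery in random block models was found in [8], and was studied further in [9], [10]. Esmaeili, Saad and Nosratinia [1] incorporated side information into the SDP and showed that it retains the threshold of maximum likelihood. Noisy labels on deterministic graphs were studied in [11], [12] under the Hamming error. They also appear in [7], where they only select the global sign after the SDP is solved.

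The contribution of this paper is to find how far the optimality result of [1] extends beyond random graphs. We consider side information of fixed quality. This falls in the case $\beta=0$ of [1], where side information leaves the threshold unchanged. On general graphs it decides whether the relaxation loses anything:

- If a noisy label is at least as reliable as one edge, a suitably weighted SDP attains the optimal threshold and error exponent on every graph. We find all suitable weights. The likelihood weight used in [1] is not always among them.
- If a noisy label is less reliable than an edge, by any amount, there are graphs on which no weight attains the threshold.
- The loss is unbounded as the labels become uninformative, and we find its order.

The main step is an extremal problem over all graphs. Its solution shows that the worst case for a small weight is a single node joining two cliques that rotate slightly in opposite directions.

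*Notation:* $\mathbf I$ is the identity matrix, $\|\cdot\|$ is the Euclidean or spectral norm, and $\succeq$ is the semidefinite order. Logarithms are natural, and $L\triangleq\log n$.

## II. System Model

The labels $x_1^*,\dots,x_n^*$ are independent and uniform on $\{\pm1\}$. They form the vector $X^*$, and $Z^*\triangleq X^*X^{*T}$. All observations are independent given $X^*$. Noise parameters do not depend on $n$.

### A. Censored Block Model on an Arbitrary Graph

Let $H=H_n$ be a simple graph on $[n]$ with degrees $d_i$. Let $\partial S$ be the number of edges leaving $S\subseteq[n]$. For each edge $ij$ we observe $G_{ij}=G_{ji}=x_i^*x_j^*w_{ij}$, where $w_{ij}=-1$ with probability $\xi\in(0,\frac12)$ and $w_{ij}=1$ otherwise. The other entries of $G$ are zero. Define
$$T_1\triangleq\log\frac{1-\xi}{\xi},\qquad I_1\triangleq-\log\big(2\sqrt{\xi(1-\xi)}\big)=\log\cosh\frac{T_1}2,\qquad \Sigma(H)\triangleq\sum_{i=1}^n e^{-I_1d_i}.$$

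### B. Side Information: Noisy Labels

We observe $y_i=x_i^*z_i$, where $z_i=-1$ with probability $\alpha\in(0,\frac12)$ and $z_i=1$ otherwise. Define $T_2$ and $I_2$ as above with $\alpha$ in place of $\xi$, and let
$$m\triangleq1-2\alpha=\tanh(T_2/2).$$

### C. Side Information: Partially Revealed Labels and Larger Alphabets

For partially revealed labels, $y_i=0$ with probability $\epsilon\in(0,1)$ and $y_i=x_i^*$ otherwise.

For general side information, $y_i$ lies in a finite alphabet and may collect several features. It has a strictly positive law $P_\pm$ given $x_i^*=\pm1$. We set $\tilde y_i\triangleq\log(P_+(y_i)/P_-(y_i))$.

## III. Detection via SDP

For a weight $\lambda\ge0$, consider
$$\max_{X,Z}\ T_1\langle G,Z\rangle+2\lambda X^TY\quad\text{subject to}\quad\begin{bmatrix}1&X^T\\X&Z\end{bmatrix}\succeq0,\quad Z_{ii}=1,\ i\in[n].\tag{1}$$
For noisy labels, $\lambda=T_2$ gives the program of [1].

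As in [1], the criterion is tightness, with no rounding. The SDP *succeeds* if $(X^*,Z^*)$ is its unique optimum. It *fails* if no optimum has $Z=Z^*$.

A sequence of graphs is *recoverable* if maximum likelihood has error probability $O(n^{-c})$ for some $c>0$. The SDP is *universally optimal* if it succeeds with probability $1-o(1)$ on every recoverable sequence.

### A. Noisy Labels: The Region of Universal Optimality

**Theorem 1.** *Under noisy labels, suppose that*
$$\alpha\le\xi\qquad\text{and}\qquad 2(1-2\alpha)\lambda\ge T_1^2.\tag{2}$$
*If $\Sigma(H_n)\le n^{-c}$ for a constant $c>0$, then the SDP succeeds with probability at least $1-n^{-c+o(1)}$.*

*Proof:* See Appendix A.

**Theorem 2.** *Under any of the three types of side information, if $\Sigma(H_n)\ge n^{-c}$ for a constant $c\in\mathbb R$, then every estimator satisfies $\mathbb P(\widehat Z=Z^*)\le\exp(-n^{-c+o(1)})$.*

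*Proof:* See Appendix B.

Suppose that (2) holds and $\Sigma(H_n)=n^{-c+o(1)}$. If $c<0$, exact recovery is impossible. If $c>0$, both the SDP and maximum likelihood have error probability $n^{-c+o(1)}$. The next result shows that neither inequality in (2) can be weakened.

**Theorem 3.** *Under noisy labels, in each case below there is a recoverable sequence of connected graphs, with all degrees $\Theta(\log n)$, on which the stated event has probability $1-o(1)$.*

*(a) If $\alpha>\xi$: the SDP fails for all $\lambda\ge0$ simultaneously.*

*(b) If $\alpha\le\xi$ and $0\le2(1-2\alpha)\lambda_1<T_1^2$: the SDP fails for all $\lambda\in[0,\lambda_1]$ simultaneously.*

*Proof:* See Appendix C.

By Theorem 2, every recoverable sequence eventually satisfies $\Sigma(H_n)\le n^{-c}$ for some $c>0$. The three theorems therefore give the main result.

**Corollary 1.** *The SDP (1) is universally optimal if and only if (2) holds. In particular, the program of [1] is universally optimal if and only if*
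$$(1-2\alpha)\log\frac{1-\alpha}{\alpha}\ \ge\ \frac12\log^2\frac{1-\xi}{\xi}.\tag{3}$$

For the second statement, note that $m\le T_2/2$, so (3) already implies $\alpha\le\xi$.

**Remark 1.** For an Erdős–Rényi graph with edge probability $a\log n/n$,
$$\mathbb E\,\Sigma(H)=n^{1-a(\sqrt{1-\xi}-\sqrt\xi)^2+o(1)},$$
which gives the threshold of [1] at $\beta=0$. For every $d$-regular graph, the threshold under (2) is $d=\log n/I_1$. At low signal-to-noise ratio, the SDP guarantee of [2] without side information is larger by a factor that is at least two and diverges as the spectral gap closes.

**Remark 2.** Theorem 3(a) covers weights chosen after seeing the data. Its proof also gives a polynomial-time detector that succeeds on the same graphs, so the loss is caused by the relaxation.

### B. Noisy Labels: The Loss Under Weak Side Information

When labels are weak, large sets of nodes may flip together. We measure connectivity by
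$$\kappa(H)\triangleq\min_{\emptyset\ne S\subseteq[n]}\big(I_1\,\partial S+I_2|S|\big).$$

**Theorem 4.** *There are constants $c,C>0$, depending only on $\xi$, such that the following hold for every $\alpha\in[\xi,\frac12)$.*

*(a) If $\kappa(H_n)\ge4\log n$, the sequence is recoverable.*

*(b) If $\kappa(H_n)\ge\frac{C\log n}{1-2\alpha}$, the SDP with $\lambda=T_2$ succeeds with probability $1-o(1)$.*

*(c) There are connected graphs with $\kappa(H_n)\ge\frac{c\log n}{1-2\alpha}$ on which, with probability $1-o(1)$, the SDP fails for all $\lambda\ge0$ simultaneously.*

*Proof:* See Appendix D.

Part (a) is a standard cut-counting bound, included for comparison. Parts (b) and (c) show that the worst-case loss has order $1/(1-2\alpha)$ and that tuning $\lambda$ cannot improve this order.

### C. Partially Revealed Labels and General Side Information

**Theorem 5.** *The conclusion of Theorem 1 also holds in the following cases.*

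*(a) General side information with $\sum_y\sqrt{P_+(y)P_-(y)}\le2\sqrt{\xi(1-\xi)}$, for the program (1) with $\tilde Y$ in place of $Y$ and any fixed $\lambda\ge T_1^2/(4I_1)$.*

*(b) Partially revealed labels with $\epsilon<2\sqrt{\xi(1-\xi)}$, for the program of [1], which maximizes $\langle G,Z\rangle$ subject to $Z\succeq0$, $Z_{ii}=1$ and $\langle Z,YY^T\rangle=(Y^TY)^2$. Here success means that $Z^*$ is the unique optimum.*

*Proof:* See Appendix E.

## IV. Numerical Results

Table I evaluates the boundaries in Corollary 1. The second column is the largest $\alpha$ satisfying (3). The third is the least admissible ratio $\lambda/T_2$ when $\alpha=\xi$.

**Table I.** Boundaries of universal optimality.

| $\xi$ | Largest $\alpha$ when $\lambda=T_2$ | Least $\lambda/T_2$ when $\alpha=\xi$ |
|---|---|---|
| 0.25 | 0.239 | 1.10 |
| 0.20 | 0.181 | 1.16 |
| 0.10 | 0.060 | 1.37 |
| 0.05 | 0.012 | 1.64 |
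| 0.01 | $2.6\times10^{-5}$ | 2.34 |

The likelihood weight is nearly adequate when edges are noisy. When $\xi=0.01$, it requires a label error probability almost 400 times smaller than a larger weight does.

## V. Conclusion

With noisy labels, SDP can be made optimal on every measurement graph exactly when a label is at least as reliable as an edge. Below that quality it is strictly suboptimal in the worst case, by a factor of order $1/(1-2\alpha)$. The lower bounds concern tightness and do not exclude post-processing of the SDP solution. For the other two types of side information we have given sufficient conditions, and their exact boundaries remain open.

## Appendix A: Proof of Theorem 1

We begin with the optimality condition of the SDP, which is a form of the dual certificate in [1]. Let $h_i\triangleq\lambda x_i^*y_i$ and
$$Q(u)\triangleq T_1\sum_{ij\in H}w_{ij}(u_i-u_j)^2+\sum_ih_iu_i^2,\qquad u\in\mathbb R^n.$$

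**Lemma 1.** *If $Q$ is positive definite, the SDP succeeds. If $Q(u)<0$ for some $u$ and $\sum_ih_i\ge0$, the SDP fails.*

*Proof:* A feasible point is the Gram matrix of unit vectors $v_0,\dots,v_n$. Put $U_i=x_i^*v_i-v_0$. The objective at $(X^*,Z^*)$ minus the objective at this point equals
$$T_1\sum_{ij\in H}w_{ij}\|U_i-U_j\|^2+\sum_ih_i\|U_i\|^2.$$
This is a sum of values of $Q$, one for each coordinate, which proves the first claim.

For the second, take $v_0=(1,0)$ and $x_i^*v_i=(\cos tu_i,\sin tu_i)$. The difference is $t^2Q(u)+O(t^4)$, which is negative for small $t$. Thus $(X^*,Z^*)$ is not optimal. Every feasible $(X,Z^*)$ has $X=\theta X^*$ with $|\theta|\le1$, so its value is no larger. ∎

Define
$$\Lambda(s)\triangleq-\log\mathbb Ee^{-sT_1w_{ij}}=I_1-\log\cosh\big(T_1(s-\tfrac12)\big),\qquad\Psi(s)\triangleq-\log\mathbb Ee^{-sh_i}.$$
Both functions are concave and vanish at zero. Also, $\Lambda\ge0$ on $[0,1]$.

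**Lemma 2.** *Under (2), there is $s_0\in(0,\frac12]$ such that*
$$\Psi(s_0)\ge I_1\quad\text{and}\quad\Psi(s)\ge\log\cosh\big(T_1\sqrt{s(1-s)}\big)\ \text{ for }0\le s\le s_0.\tag{4}$$

*Proof:* Let $a_1=T_1/2$ and $a_2=T_2/2\ge a_1$. Then $\Psi(s)=\log\cosh a_2-\log\cosh(a_2-\lambda s)$. For $b\in[0,a_1]$, define $\theta(b)\in[0,a_2]$ by $\cosh(a_2-\theta)\cosh b=\cosh a_2$. For $b<a_1$ we have $\theta'=\tanh b/\tanh(a_2-\theta)$. Since $\sinh b/\sinh a_2\le b/a_2\le b/a_1$,
$$\tanh^2(a_2-\theta)=m^2\Big(1-\frac{\sinh^2b}{\sinh^2a_2}\Big)\ge m^2\Big(1-\frac{b^2}{a_1^2}\Big).$$
Using $\tanh b\le b$ and integrating,
$$\theta(b)\le\frac{a_1^2}{m}\Big(1-\sqrt{1-b^2/a_1^2}\Big).$$

Take $s_0=\min(\frac12,a_2/\lambda)$. For $s\le s_0$ and $b=T_1\sqrt{s(1-s)}$, this gives $\theta(b)\le T_1^2s/(2m)\le\lambda s\le a_2$. Hence $\Psi(s)\ge\log\cosh b$. If $s_0=\frac12$, this includes $\Psi(s_0)\ge I_1$. Otherwise $\Psi(s_0)=I_2\ge I_1$. ∎

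The rest of this appendix uses only (4) and the fact that the $h_i$ are i.i.d., independent of $w$, with a fixed bounded law. Let $\mu_1=T_1(1-2\xi)$ and $\mu_2=\mathbb Eh_i=\Psi'(0)>0$. Then
$$\bar Q(u)\triangleq\mathbb EQ(u)=\mu_1\sum_{ij\in H}(u_i-u_j)^2+\mu_2\sum_iu_i^2.$$
Each neighbor $j$ of $i$ contributes $\mu_1(u_i-u_j)^2+\mu_2u_j^2\ge\frac{\mu_1\mu_2}{\mu_1+\mu_2}u_i^2$. Moreover, $\Sigma(H)\le n^{-c}$ implies $d_i\ge cL/I_1$. Hence, for a constant $C_1$,
$$u_i^2\le C_1\bar Q(u)/L\quad\text{for all }u\text{ and }i.\tag{5}$$

Fix $D=(c+2)/I_1$ and $t_0=D\max(\mu_1,\mu_2)$. The next lemma is the extremal step. It shows that, to exponential order, no direction $u$ is more likely to violate optimality than a single node.

**Lemma 3.** *For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for large $n$. If $\bar Q(u)=L$, then some $t\in(0,t_0]$ satisfies*
$$-\log\mathbb Ee^{-tQ(u)}\ge I_1d(u)-\varepsilon L,\qquad d(u)\triangleq\min\big(\{DL\}\cup\{d_i:|u_i|\ge\delta\}\big).$$

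*Proof:* Write $d=d(u)$. The left side equals
$$\sum_{ij\in H}\Lambda\big(t(u_i-u_j)^2\big)+\sum_i\Psi(tu_i^2).\tag{6}$$
By (5), all arguments in (6) are bounded by a constant. Constants in $O(\cdot)$ below do not depend on $\delta$ or $u$.

Call a node $i$ *rough* if more than $\delta L$ of its neighbors $j$ have $|u_i-u_j|>\delta$, and *smooth* otherwise. There are at most $2/(\mu_1\delta^3)$ rough nodes. Discard the node terms of rough nodes and the edges between two rough nodes. Since $H$ is simple, this removes a bounded number of terms and changes (6) by $o(L)$.

Let $[-p,q]$ be the smallest interval containing zero and all values of smooth nodes. Let $g$ be the largest $|u_i-u_j|$ over the remaining edges. With the convention $1/0=\infty$, set
$$\nu=p^2+q^2,\qquad f=\max(0,g-\sqrt{2\nu}),\qquad t=\min\Big(t_0,\ \frac{s_0}{\nu},\ \frac1{g^2+f^2}\Big).$$
The remaining edge arguments lie in $[0,1]$ and the remaining node arguments lie in $[0,s_0]$. Thus all remaining terms are nonnegative.

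If $q>2\delta$, a smooth node of value $q$ has degree at least $d$. It therefore has at least $d-\delta L-o(L)$ smooth neighbors with values in $[q-\delta,q]$. Their node terms sum to at least $d\Psi(tq^2)-O(\delta L)$. If $q\le2\delta$, the empty set meets the same bound. The same reasoning applies at $-p$, with a disjoint set of nodes. By concavity $\Psi$ is subadditive, so
$$\sum_{i\text{ smooth}}\Psi(tu_i^2)\ge d\,\Psi(t\nu)-O(\delta L).\tag{7}$$

*Case 1: $t=s_0/\nu$.* By (4), the bound (7) is at least $I_1d-O(\delta L)$.

*Case 2: $t=1/(g^2+f^2)<s_0/\nu$.* If $f=0$, then $t\ge1/(2\nu)\ge s_0/\nu$, a contradiction. Hence $g>g-f=\sqrt{2\nu}\ge p+q$. An edge attaining $g$ therefore joins a rough node $v$ to a smooth node. We have
$$|u_v|\ge g-\sqrt\nu\ge g/4\ge1/(4\sqrt{2t_0}),$$
so $d_v\ge d$ when $\delta$ is small.

Every smooth neighbor $j$ of $v$ satisfies $f\le|u_v-u_j|\le g$. Put $s=t\nu=t(g-f)^2/2$. Then $1-s=t(g+f)^2/2$, and
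$$\Big|t(u_v-u_j)^2-\frac12\Big|\le\frac{t(g^2-f^2)}2=\sqrt{s(1-s)}.$$
The edges at $v$ thus contribute at least
$$d\Big[I_1-\log\cosh\big(T_1\sqrt{s(1-s)}\big)\Big]-o(L).$$
Adding (7) and applying (4) gives $I_1d-O(\delta L)$.

*Case 3: $t=t_0$.* Use $t_0/2$ instead. By concavity, $\Lambda(s)\ge2I_1s$ on $[0,\frac12]$ and $\Psi(s)\ge2I_1s$ on $[0,s_0]$. So (6) is at least $I_1t_0L/\max(\mu_1,\mu_2)-o(L)=I_1DL-o(L)$.

Choosing $\delta$ small completes the proof. ∎

It remains to show that few directions need to be tested. We use three known results.

- *Matrix Bernstein inequality [13].* Let $S_e$ be independent centered symmetric $n\times n$ matrices with $\|S_e\|\le R$ and $\|\sum\mathbb ES_e^2\|\le V$. Then $\mathbb P(\|\sum S_e\|\ge x)\le2n\exp(-x^2/(2V+2Rx/3))$.
- *Convex concentration [14].* A convex $\sigma$-Lipschitz function of independent variables in $[-1,1]$ differs from its median by at least $x$ with probability at most $4e^{-x^2/(16\sigma^2)}$.
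- *Partition theorem [15, Corollary 1.5].* If $\sum a_ea_e^T=\mathbf I$ and $\|a_e\|^2\le\rho$, the indices can be split into $r$ parts so that the sum over each part has norm at most $(r^{-1/2}+\sqrt\rho)^2$.

**Lemma 4.** *Fix $C_0\ge1$, $\eta\in(0,1)$ and $A>0$. Let $a_e\in\mathbb R^n$ satisfy $\sum_ea_ea_e^T=\mathbf I$ and $\|a_e\|^2\le C_0/L$. Let $B=\sum_e\zeta_ea_ea_e^T$, where the $\zeta_e$ are independent, centered, and bounded in absolute value by $C_0$. For large $n$ there is a deterministic set $\mathcal U$ of unit vectors such that*
$$\sum_{x\in\mathcal U}xx^T\preceq O(L)\,\mathbf I,\qquad\mathbb P\Big(\lambda_{\max}(B)\ge1\text{ and }x^TBx<1-5\eta\text{ for all }x\in\mathcal U\Big)\le n^{-A}.$$

*Proof:* *Step 1: a starting vector.* Partition the indices into $r=\lceil12C_0^2/\eta\rceil$ parts so that each partial sum $S_k$ of the $a_ea_e^T$ has norm at most $2/r$. Let $B_k$ be the corresponding part of $B$. Then $\|B_k\|\le\eta$ and $B_k^2\preceq C_0^2\|S_k\|S_k$, so $\sum_kB_k^2\preceq(\eta/6)\mathbf I$.

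Let $\Pi_k$ be the spectral projector of $B-B_k$ for $[1-\eta,\infty)$. It is independent of $B_k$. Suppose that $Bx=\theta x$ with $\|x\|=1$ and $\theta\ge1$. Since $(\theta\mathbf I-(B-B_k))x=B_kx$, the vector $x'=(\mathbf I-\Pi_k)x$ has norm at most $\|B_kx\|/\eta$. Therefore
$$x^TB_kx=x^T\Pi_kB_k\Pi_kx+2x'^TB_kx-x'^TB_kx'\le\|\Pi_kB_k\Pi_k\|+3\|B_kx\|^2/\eta.$$
Summing over $k$ shows that $\|\Pi_kB_k\Pi_k\|\ge1/(2r)$ for some $k$.

Condition on $\Pi_k$. If $\|\Pi_ka_e\|^2<\tau/L$ for all $e$, the matrix Bernstein inequality bounds the probability of the last inequality by $2n^{1-1/(16r^2C_0^2\tau)}$. Fix a small $\tau>0$ and define
$$\mathcal V=\{a_e/\|a_e\|:\|a_e\|^2\ge\tau/L\}.$$
Then $\sum_{v\in\mathcal V}vv^T\preceq(L/\tau)\mathbf I$ and $|\mathcal V|\le nL/\tau$. Outside an event of probability $n^{-A}/2$, the inequality $\lambda_{\max}(B)\ge1$ implies $\|\Pi_kv\|^2\ge\tau/C_0$ for some $k$ and some $v\in\mathcal V$.

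*Step 2: power iteration.* Let $N_k=(B-B_k+C_0\mathbf I)/(2C_0)$, so that $0\preceq N_k\preceq\mathbf I$. For $k$ and $v$ as above, put $y=N_k^\ell v$. Then $\|y\|\ge2^{-\ell}\sqrt{\tau/C_0}$. The fraction of $\|y\|^2$ carried by eigenvalues of $B-B_k$ below $1-2\eta$ is at most
$$\frac{C_0}{\tau}\Big(\frac{C_0+1-2\eta}{C_0+1-\eta}\Big)^{2\ell}.$$
Hence a sufficiently large constant $\ell$ gives $y^T(B-B_k)y\ge(1-3\eta)\|y\|^2$.

*Step 3: a deterministic subspace near $y$.* Define the linear map
$$\Phi(P)=P+L\sum_e(a_e^TPa_e)\,a_ea_e^T.$$
It preserves the semidefinite order. Also $\Phi(\mathbf I)\preceq2C_0\mathbf I$, and $\operatorname{tr}\Phi(P)\le2C_0\operatorname{tr}P$ for $P\succeq0$.

Fix $\gamma\in(0,1)$. For each $v\in\mathcal V$, let $P_0=vv^T$, and let $P_{j+1}$ be the spectral projector of $\Phi(P_j)$ for $[\gamma,\infty)$. Then
$$P_j\preceq\gamma^{-j}\Phi^j(vv^T),\qquad\operatorname{rank}P_j\le(2C_0/\gamma)^j.\tag{8}$$
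For unit vectors $x$ in the range of $P_j$ and $x'$ in the kernel of $P_{j+1}$,
$$\langle x,x'\rangle^2+L\sum_e\langle a_e,x\rangle^2\langle a_e,x'\rangle^2\le x'^T\Phi(P_j)x'\le\gamma.$$
It follows that $\|(\mathbf I-P_{j+1})P_j\|\le\sqrt\gamma$. It also follows that $\|(\mathbf I-P_{j+1})(B-B_k)P_j\|$ is a convex $\sqrt{\gamma/L}$-Lipschitz function of $\zeta$. For $j<\ell$, its second moment is at most
$$\mathbb E\|(B-B_k)P_j\|_F^2\le C_0^3\operatorname{rank}(P_j)/L=o(1).$$
By convex concentration, it exceeds $\gamma^{1/4}$ with probability at most $4n^{-1/(64C_0^2\sqrt\gamma)}$.

Take $\gamma$ small and apply a union bound. Outside an event of probability $n^{-A}/2$, we have $\|(\mathbf I-P_{j+1})N_kP_j\|\le\gamma^{1/4}$ for all $v$, $k$ and $j<\ell$. By induction, $\|(\mathbf I-P_\ell)y\|\le\ell\gamma^{1/4}$. For small enough $\gamma$, the vector $y/\|y\|$ is therefore within $\eta/(4C_0)$ of a unit vector in the range of $P_\ell$.

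For each $v$, choose an $\eta/(4C_0)$-net of the unit sphere of this range, and let $\mathcal U$ be the union of the nets. Some $x\in\mathcal U$ then has $x^T(B-B_k)x\ge1-4\eta$, so $x^TBx\ge1-5\eta$. By (8), the nets can be taken of bounded size, and
$$\sum_{x\in\mathcal U}xx^T\preceq O(1)\,\Phi^\ell\Big(\sum_{v\in\mathcal V}vv^T\Big)\preceq O(L)\,\mathbf I.\qquad∎$$

We now prove the theorem. Index edges and nodes together by $e$, and write $Q(u)=\sum_e\omega_e\langle b_e,u\rangle^2$. For an edge, $\omega_e=T_1w_{ij}$ and $\langle b_e,u\rangle=u_i-u_j$. For a node, $\omega_e=h_i$ and $\langle b_e,u\rangle=u_i$. Let $M$ be the matrix of $\bar Q$. Following the effective-resistance normalization of [16], set
$$a_e=\sqrt{\mathbb E\omega_e}\,M^{-1/2}b_e,\qquad\zeta_e=1-\omega_e/\mathbb E\omega_e.\tag{9}$$
The hypotheses of Lemma 4 follow from (5). The form $Q$ is positive definite exactly when $\lambda_{\max}(B)<1$.

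Apply Lemma 4 with $A=c+1$, and let $\mathcal W=\sqrt L\,M^{-1/2}\mathcal U$. Each $u\in\mathcal W$ has $\bar Q(u)=L$. Outside an event of probability $n^{-c-1}$, either $Q$ is positive definite or some $u\in\mathcal W$ has $Q(u)\le5\eta L$.

Taking traces gives $|\mathcal W|=O(nL)$. By (5), $(M^{-1})_{ii}\le C_1/L$, so $\sum_{u\in\mathcal W}u_i^2=O(L)$. Thus, for each $i$, only $O(L/\delta^2)$ members of $\mathcal W$ have $|u_i|\ge\delta$. The Chernoff bound and Lemma 3 yield
$$\sum_{u\in\mathcal W}\mathbb P\big(Q(u)\le5\eta L\big)\le n^{5\eta t_0+\varepsilon}\Big[O(nL)\,n^{-c-2}+O(L/\delta^2)\,\Sigma(H)\Big].$$
Since $\eta$ and $\varepsilon$ are arbitrary, $Q$ is positive definite with probability at least $1-n^{-c+o(1)}$. Lemma 1 completes the proof. ∎

## Appendix B: Proof of Theorem 2

We adapt the independent-set argument of [2, Theorem 4.1]. Nodes of degree above $(|c|+2)L/I_1$ contribute at most $n^{-|c|-1}$ to $\Sigma(H)$. The other nodes can be split into $O(L)$ independent sets, none equal to $[n]$. One of them, $U$, satisfies $\sum_{i\in U}e^{-I_1d_i}\ge n^{-c+o(1)}$.

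Reveal the labels outside $U$. Recovering $Z^*$ now requires solving an independent binary test at every $i\in U$. The Bayes error of such a test is half the sum, over all observations, of the smaller likelihood. For the side information alone, this sum is a positive constant. Keeping only the outcomes in which the edges at $i$ split as evenly as possible, the Bayes error is at least a constant multiple of
$$\binom{d_i}{\lceil d_i/2\rceil}\xi^{\lceil d_i/2\rceil}(1-\xi)^{\lfloor d_i/2\rfloor}\ge\sqrt{\frac{\xi}{1-\xi}}\;\frac{e^{-I_1d_i}}{d_i+1}.$$
Multiplying the success probabilities and using $1-x\le e^{-x}$ proves the theorem. ∎

## Appendix C: Proof of Theorem 3

Let $\sigma=\max(1,I_1/I_2)$. In case (b), $\sigma=1$, so
$$2\sigma m\lambda_1<T_1^2.\tag{10}$$
In case (a), the inequalities $x\tanh x\le2\log\cosh x<x^2$ for $x>0$ give $2\sigma mT_2\le8I_1<T_1^2$. We can therefore fix $\lambda_1>T_2$ satisfying (10).

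Let $d=\Theta(L)$ be an even integer, chosen below. We use two kinds of components.

- A *bridge* consists of two cliques $K,K'$ of size $\lceil\sigma d\rceil$ and one further node $v$, joined to $d/2$ nodes of each clique.
- A *pendant*, used only in case (a), consists of a clique $K$ of size $d$ and a clique $K'$ of size $\lceil\sigma d\rceil$. They are joined by a matching of $\lceil\theta d\rceil$ edges, where $\theta=1-I_2/I_1$.

Take $\Theta(n/d)$ components of each required kind. Place the leftover nodes in one clique of size between $\sigma d$ and $O(d)$. Link all components in a chain by single edges.

**The graphs are recoverable.** Ignore the linking edges and run maximum likelihood within each component. Components have $O(\log n)$ nodes, so this takes polynomial time. By the Bhattacharyya bound, flipping a set $S$ gives at least the likelihood of the true labels with probability at most
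$$e^{-I_1\partial S-I_2|S|}.\tag{11}$$
For a clique of size $N$,
$$\sum_{j=1}^{N-1}\binom Nje^{-I_1j(N-j)}=O(Ne^{-I_1N}).$$
Hence, in each component, the sets that split a clique contribute $O(de^{-I_1d})$ in total.

There are at most seven other nonempty sets, and each has exponent at least $I_1d$. Indeed, such a set either contains a clique of size at least $\sigma d$, or is the node $v$ of a bridge, or is the clique $K$ of a pendant. The total error probability is thus $O(ne^{-I_1d})$.

**Rare events within a component.** By Stirling's formula, the average of $N$ edge signs lies within $2/N$ of a fixed $x\in(-1,1)$ with probability $e^{-NJ_1(x)+o(N)}$. The same holds for the label signs $z_i$ with a rate $J_2$, where
$$J_k(x)=I_k-\frac{T_k}2x+\frac{x^2}2+O(x^4).$$
Prescribed averages below are understood up to this tolerance. Let $\eta>0$ be a small constant. Each test vector vanishes outside one component, so the linking edges change $Q$ by $O(1)$.

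*Bridge.* By (10), there is $r>T_1$ with $T_1r<2T_1^2-2\sigma m\lambda_1$. Consider the following event:

- the edge signs from $v$ to $K$ average $r\eta^2-T_1\eta$;
- the edge signs from $v$ to $K'$ average $r\eta^2+T_1\eta$;
- the label signs on $K\cup K'$ average at most $m+d^{-1/4}$.

The last condition has probability $1-o(1)$. The event therefore has probability $e^{-dE+o(d)}$, where
$$E=I_1-\tfrac12T_1(r-T_1)\eta^2+O(\eta^4)<I_1.$$
Set $u_v=1$, $u=-\eta$ on $K$, and $u=\eta$ on $K'$. On this event, for all $\lambda\in[0,\lambda_1]$,
$$Q(u)/d\le\eta^2\big[T_1r(1+\eta^2)-2T_1^2+2\sigma m\lambda_1\big]+o(1)<0.$$

*Pendant.* Fix $\lambda'\in(T_2,\lambda_1)$. Consider the event that the label signs on $K$ average $-\eta$ and the signs of the matching average $\lambda'\eta/(\theta T_1)$. Since $\theta I_1+I_2=I_1$, its exponent is
$$E=I_1-\tfrac12(\lambda'-T_2)\eta+O(\eta^2)<I_1.$$
Let $u$ be the indicator of $K$. On this event, for all $\lambda\ge\lambda_1$,
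$$Q(u)/d\le(\lambda'-\lambda_1)\eta+o(1)<0.$$

**Choice of $d$.** Take $d=(1+\varepsilon+o(1))L/I_1$, with $\varepsilon>0$ so small that $(1+\varepsilon)E<I_1$ for each kind of component used. The detector above has error probability $n^{-\varepsilon+o(1)}$. Maximum likelihood on the whole graph does at least as well.

The rare events are independent across components, and the expected number of each kind tends to infinity. Each kind therefore occurs with probability $1-o(1)$. Also, $\sum_iz_i\ge0$ with probability $1-o(1)$. Lemma 1 proves both parts. ∎

## Appendix D: Proof of Theorem 4

All constants in this appendix depend only on $\xi$. Let $m_1=1-2\xi\ge m$. Since $I_2=-\frac12\log(1-m^2)$ and $T_2=2\operatorname{artanh}m$,
$$I_2\le mI_1/m_1,\qquad I_2=O(m^2),\qquad2m\le T_2=O(m).$$

**(a)** Give the edges of $H$ weight $I_1$, and join a new node to every node with weight $I_2$. The minimum cut of this graph is $\kappa=\kappa(H)$. For each integer $j\ge2$, a weighted graph on $N$ nodes has at most $N^j$ cuts of value at most $j/2$ times the minimum [17]. By (11), the error probability is at most
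$$\sum_{j\ge2}(n+1)^{j+1}e^{-j\kappa/2}=O(1/n).$$

**(b)** Here $\mu_2=mT_2\ge2m^2$. We claim that, for a constant $c_1>0$,
$$\bar Q(u)\ge c_1m\kappa\,u_i^2\quad\text{for all }u\text{ and }i.\tag{12}$$
Normalize $u_i=1$. Put $k=\kappa/(2I_1)$ and $S=\{j:u_j\ge\frac12\}$. If $|S|>m_1k/m$, then $\bar Q(u)\ge\mu_2|S|/4\ge m\,m_1k/2$, as required.

Otherwise $I_2|S|\le\kappa/2$, so every nonempty subset of $S$ has at least $k$ boundary edges. Divide $[\frac12,1]$ into $J=\lceil4/m\rceil$ equal intervals. At least $J/2$ of them contain the values of at most $k/2$ nodes in their interior. Fix one such interval.

- If its middle third contains a value $u_j$, then at least $k/2$ neighbors of $j$ have values outside its interior.
- If its middle third contains no value, the nodes above that third form a nonempty subset of $S$. Hence at least $k$ edges cross that third.

Identify each edge with the segment between its two values. In both cases, at least $k/2$ edges overlap the interval in length at least $1/(6J)$. The squared length of an edge is at least the sum of its squared overlaps. Therefore
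$$\sum_{jj'\in H}(u_j-u_{j'})^2\ge\frac J2\cdot\frac k2\cdot\frac1{36J^2}\ge\frac{km}{720},$$
which proves (12).

Now define $B=\sum_e\zeta_ea_ea_e^T$ by (9). By (12), $R\triangleq\max_eb_e^TM^{-1}b_e\le4/(c_1m\kappa)$. Each summand of $B$ has norm at most $2T_1R$. Both edges and nodes satisfy $\operatorname{Var}\omega_e=O(\mathbb E\omega_e)$, so the matrix variance is $O(R)$. The matrix Bernstein inequality gives
$$\mathbb P(\|B\|\ge1)\le2ne^{-c_2m\kappa}$$
for a constant $c_2>0$. Taking $C=2/c_2$ and applying Lemma 1 proves (b).

**(c)** The construction follows the ladder-type examples that separate edge connectivity from effective resistance; see [18]. Let $\ell=\lceil2/m\rceil$, and fix an integer $N\ge\max(\ell+1,I_1/I_2)$.

A component consists of cliques $K_1,\dots,K_N$, each of size $d$. Consecutive cliques are joined by perfect matchings. The cliques $K_1$ and $K_N$ are joined by a matching of $\lceil2d/\ell\rceil$ edges. Cover $[n]$ by such components and one leftover clique of size between $Nd$ and $2Nd$. Link them in a chain by single edges.

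A set that splits a clique, or separates two consecutive cliques, has at least $d-1$ boundary edges. Any other nonempty set has at least $Nd$ nodes. Hence $\kappa\ge I_1(d-1)$.

In one component, consider the event that all edges between $K_1$ and $K_N$ are flipped and the label signs have nonpositive sum on each of $K_1,\dots,K_\ell$. For large $d$, its probability is at least
$$\exp\Big(-d\Big[\frac2\ell\log\frac1\xi+\ell I_2\Big]-o(d)\Big)\ge e^{-C_2md}$$
for a constant $C_2$.

Set $u=\max(0,1-(j-1)/\ell)$ on $K_j$, and $u=0$ outside the component. On this event the node terms of $Q(u)$ have nonpositive sum for every $\lambda\ge0$. Thus
$$Q(u)\le T_1d/\ell-2T_1d/\ell+O(1)<0.$$

Take $d=\lfloor L/(2C_2m)\rfloor$. Then $\kappa\ge cL/m$ for a constant $c>0$. There are $n^{1-o(1)}$ independent components, and the event has probability at least $n^{-1/2}$ in each. With probability $1-o(1)$, it occurs in some component and $\sum_iz_i\ge0$. Lemma 1 completes the proof. ∎

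## Appendix E: Proof of Theorem 5

Suppose that $\Psi(s_0)\ge I_1$ for some $s_0\le2I_1/T_1^2$, which is less than $\frac14$. By concavity, for $s\le s_0$,
$$\Psi(s)\ge I_1s/s_0\ge T_1^2s/2\ge\log\cosh\big(T_1\sqrt{s(1-s)}\big).$$
Then (4) holds, and Appendix A shows that $Q$ is positive definite with the required probability. It remains to find $s_0$.

**(a)** Here $h_i=\lambda x_i^*\tilde y_i$. Take $s_0=1/(2\lambda)\le2I_1/T_1^2$. Then
$$\Psi(s_0)=-\log\sum_y\sqrt{P_+(y)P_-(y)}\ge I_1.$$

**(b)** First consider (1), for which $h_i=\lambda y_i^2$. Take $s_0=2I_1/T_1^2$. Since $\epsilon<e^{-I_1}$, a large constant $\lambda$ gives
$$\Psi(s_0)=-\log\big(\epsilon+(1-\epsilon)e^{-\lambda s_0}\big)\ge I_1.$$

Suppose that $Q$ is positive definite. Evaluating it at the all-one vector shows that some label is revealed. Let $Z$ be feasible for the constrained program, with Gram vectors $v_i$. The constraint $\|\sum_iy_iv_i\|=Y^TY$ forces $y_iv_i$ to equal a common unit vector $v_0$ at all revealed nodes.

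With $X_i=\langle v_0,v_i\rangle$, the pair $(X,Z)$ is feasible for (1), and $X^TY=X^{*T}Y$. By Lemma 1, $\langle G,Z\rangle<\langle G,Z^*\rangle$ unless $Z=Z^*$. ∎
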